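\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\1{\mathbf 1}
\def\Reg{\mathrm{Regret}}

\title{The minimax stochastic regret of online aggregation.\\ Conditional risks square the price of probabilistic forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic regret compares the cumulative conditional risk of a forecaster with that of the best expert in hindsight. We determine its minimax value for the logarithmic score, with $K$ arbitrary experts and no assumption on the time series. At confidence $1-\delta$ and uniformly in time, it equals $(1+o(1))(\frac12\log^2K+\log K\log(1/\delta))$ as $K\to\infty$. The square appears already in expectation and for independent binary data, although the regret on every individual sequence can be kept below $\log K$. We give one algorithm of optimal order in both senses, and we identify the rate for every exp-concave proper scoring rule on binary outcomes. For large classes of experts, we show that a constant deterministic regret is compatible with a linear minimax stochastic regret.
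\end{abstract}

\section{Introduction}

We study the cost of judging a sequential forecaster by its conditional risks instead of its realized losses. Let $(y_t)$ be a time series and let $P_t$ be the unknown distribution of $y_t$ given the past. At each step, $K$ experts issue probabilistic forecasts $P_t^{(1)},\dots,P_t^{(K)}$, and an algorithm combines them into $\widehat P_t$. Under the logarithmic score, the stochastic regret of \citet{W21} is
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{t=1}^TKL(P_t,\widehat P_t)-\min_{1\le i\le K}\sum_{t=1}^TKL(P_t,P_t^{(i)}),\qquad T\ge1 .
\end{equation}
The algorithm observes neither of the two sums, and the minimizing index is random.

On deterministic sequences, the Bayesian mixture, or Exponentially Weighted Aggregation (EWA), has the optimal regret $\log K$ \citep{V90,CL06}. Its stochastic regret can be of order $\sqrt T$, as observed for the square loss by \citet{A07}. For bounded losses, a second-order correction restores a fast rate \citep{W17}. For unbounded sub-gaussian gradients, \citet{W21} gives a bound of order $K^2(\log\log T)^2$ and asks for an aggregation rule that is optimal in both deterministic and unbounded stochastic environments. One may expect that a good enough rule has a regret of order $\log K$ in both.

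Our main result, in Section \ref{sec:minimax}, shows that for the logarithmic score no such rule exists. The smallest bound on \eqref{eq:regret} that can be guaranteed for all $T$ with probability $1-\delta$ is
\begin{equation}\label{eq:main}
\tfrac12\log^2K+\log K\,\log(1/\delta)+O\big(\log(K/\delta)\log(2+\log K)\big).
\end{equation}
The lower bound holds for binary outcomes, and its first term holds in expectation. The upper bound, proved in Section \ref{sec:rta}, holds for every exp-concave loss. It requires no moment, tail, mixing or specification condition, and the algorithm costs $O(K)$ operations per step. A variant that does not know $\delta$ has deterministic regret at most $\log K+12$, and stochastic regret of the best order compatible with this constraint. This answers the above question for the logarithmic score.

Section \ref{sec:when} locates the gap between the two regrets. For exp-concave proper scoring rules on binary outcomes, the stochastic regret is $O(\log K)$ if and only if the rule is bounded. Under the sub-gaussian conditions of \citet{W21}, with known constants, there is no gap. For large classes of experts, the deterministic regret can be at most $2$ while every algorithm has expected stochastic regret at least $T/10$. Hence there is no general conversion of deterministic regret bounds into stochastic ones.

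The closest sequential work is \citet{LHS13}. When one expert is the truth, they bound the cumulative divergence of the Bayesian mixture by $e\log(6/\delta)\log(2K/\delta)$. Each block of our lower bound is a rare-event version of their two-measure example. They also find a $\log^2K$ rate for the cumulative information gain of the mixture. That quantity is not a regret, and in their well-specified setting the expectation of \eqref{eq:regret} is at most $\log K$.

For $n$ iid observations and fixed densities, \citet{C26} prove that the optimal well-specified risk is of order $\log K\log(1/\delta)/n$, and obtain $\log(nK)\log(1/\delta)/n$ under misspecification. The lower bounds there come from the missing-mass arguments of \citet{M25} and \citet{HOE25}, which we adapt for the second term of \eqref{eq:main}. The upper bounds rest on the shifted losses of \citet{HZC23}. In these works the best expert is deterministic and no square appears. Applied to \eqref{eq:regret} with smoothing and a union bound, the same technique gives the horizon-dependent order $\log(KT)\log(K/\delta)$. We know of no earlier lower bound exceeding the order $\log K$ in expectation, and of no earlier assumption-free bound uniform in $T$.

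Our algorithm also uses shifted losses, in the multiplicative form of Soft-Bayes \citep{OLL17}. Its restarts are a form of specialist experts \citep{FSSW97}.

\section{Preliminaries and assumptions}

We write $\E_{t-1}$ for the expectation given $\F_{t-1}$, where $(\F_t)_{t\ge0}$ is a filtration. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $K\ge2$ and
\[
a=\log K,\qquad h=\log(1/\delta).
\]
The longer proofs are in Appendix \ref{app}.

At step $t$, the experts reveal $\F_{t-1}$-measurable predictions $x_t^{(1)},\dots,x_t^{(K)}$ in a convex set $\mathcal K$. The algorithm chooses $\widehat x_t\in\mathcal K$ as a function of the predictions and losses revealed so far. Then an $\F_t$-measurable loss $\ell_t:\mathcal K\to(-\infty,\infty]$ is revealed. Except in Section \ref{sec:light}, we assume the following condition.

\medskip
\noindent{\bf (H)} The functions $\exp(-\ell_t)$, $t\ge1$, are concave.
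\medskip

Losses that are $\alpha$-exp-concave satisfy {\bf (H)} after multiplication by $\alpha$. The logarithmic score $\ell_t(p)=-\log p(y_t)$ satisfies {\bf (H)} on the set of all densities with respect to a given measure. With the convention $\infty-\infty=0$, set
\[
r_{t,i}=\exp\big(\ell_t(\widehat x_t)-\ell_t(x_t^{(i)})\big),\qquad S_{T,i}=\sum_{t=1}^T\E_{t-1}[\log r_{t,i}],\qquad \Reg_T=\max_iS_{T,i}.
\]
When the conditional risks $L_t=\E_{t-1}[\ell_t]$ are finite, $S_{T,i}=\sum_{t\le T}(L_t(\widehat x_t)-L_t(x_t^{(i)}))$. An undefined $S_{T,i}$ counts as $+\infty$. An algorithm has \emph{deterministic regret at most $A$} if, for all sequences and all $T$,
\[
\sum_{t\le T}\ell_t(\widehat x_t)\le\min_i\sum_{t\le T}\ell_t(x_t^{(i)})+A .
\]
If $\widehat x_t=\sum_iw_{t,i}x_t^{(i)}$ is a convex combination with positive weights, then {\bf (H)} gives
\begin{equation}\label{eq:mix}
\sum_iw_{t,i}r_{t,i}\le1 .
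\end{equation}
In particular $r_{t,i}\le1/w_{t,i}$, so $S_{T,i}$ is well defined in $[-\infty,\infty)$.

\begin{definition}[Minimax stochastic regret]
Consider the logarithmic score. An environment consists of an outcome space, a filtration, an adapted time series and $K$ experts. Let $V(K,\delta)$ be the infimum of the numbers $v$ for which some algorithm satisfies $\P(\sup_T\Reg_T>v)\le\delta$ in every environment. Let $\overline V(K)$ be the infimum over algorithms of the supremum of $\E[\Reg_T]$ over environments and horizons.
\end{definition}

We use the inequality of \citet{V39} in the following form. If $(Z_t)$ is adapted and $\E_{t-1}[e^{Z_t}]\le1$ for all $t$, then $\P(\exists T:\sum_{t\le T}Z_t>x)\le e^{-x}$.

\section{Restarted tempered aggregation achieves horizon-free stochastic regrets}\label{sec:rta}

\subsection{Surrogate losses}

For $0<\gamma\le1$ and $r\ge0$, define
\[
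\psi_\gamma(r)=\gamma^{-1}\log(1+\gamma(r-1)).
\]
By concavity, $\psi_\gamma(r)$ is non-increasing in $\gamma$, and $\psi_1=\log$. For moderate ratios, this observable surrogate dominates the conditional excess risk. The next lemma is a one-sided form of the argument of \citet{HZC23}.

\begin{lemma}\label{lem:small}
Let $b\ge2$ and $\gamma=1/(2b)$, and let $(r_t)$ be adapted with $0\le r_t\le e^b$. With probability at least $1-\varepsilon$,
\[
\sum_{t=1}^T\E_{t-1}[\log r_t]\le\sum_{t=1}^T\psi_\gamma(r_t)+2b\log(1/\varepsilon),\qquad T\ge1.
\]
\end{lemma}
\begin{proof}
Put $\xi(r)=(r-1)/(1+\gamma(r-1))$. For $r\le1$ we have $\log r\le2(r-1)/(r+1)\le\xi(r)$. For $r=e^z$ with $0<z\le b$,
\[
\frac1{\xi(r)}=\frac1{e^z-1}+\gamma\le\frac1{z+z^2/2}+\frac1{2+z}=\frac1z .
\]
Thus $\log r\le\xi(r)$ on $[0,e^b]$. Since $e^{-\gamma\psi_\gamma}=1-\gamma\xi$, Ville's inequality applies to $Z_t=\gamma\E_{t-1}[\xi(r_t)]-\gamma\psi_\gamma(r_t)$.
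\end{proof}

For large ratios we need an inequality that gains from their rarity.

\begin{lemma}\label{lem:rare}
Let $(X_t)$ be adapted with values in $[0,1]$. For $\eta>0$, $\rho=1-e^{-\eta}$ and $x\ge0$,
\[
\P\Big(\exists T:\ \sum_{t=1}^T\big(\rho\E_{t-1}[X_t]-\eta X_t\big)>1+x\Big)\le e^{-x}\,\E\Big[\sum_{t\ge1}X_t\Big].
\]
\end{lemma}
\begin{proof}
Let $Z_t$ be the summand. Convexity gives $e^{-\eta X_t}\le1-\rho X_t$, so $\E_{t-1}[e^{Z_t}]\le1$. Let $\tau$ be the first $T$ such that $\sum_{t\le T}\E_{t-1}[X_t]>1$. By Markov's inequality, $\P(\tau<\infty)\le\E[\sum_tX_t]$. The event of the lemma implies that $\sum_{t=\tau}^TZ_t>x$ for some $T\ge\tau$. Since $\{\tau=s\}\in\F_{s-1}$, Ville's inequality bounds the probability of the latter event, given $\tau=s$, by $e^{-x}$. Sum over $s$.
\end{proof}

\subsection{The algorithm and its stochastic regret}

Fix a probability vector $\pi$ with positive entries. Set $\nu_n=1/(n(n+1))$, so that $\sum_{n\ge1}\nu_n=1$, and
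\[
\Lambda_{i,n}=1+\log\frac1{\pi_i\nu_n}.
\]
Each expert goes through its own sequence of epochs and starts its $n$-th epoch with weight $\pi_i\nu_n$.

\begin{algorithm}[h]
\caption{Restarted Tempered Aggregation (RTA)}
{\bf Parameters:} prior $\pi$ and $0<\lambda\le1/4$.\\
{\bf Initialization:} $n_{1,i}=1$ and $u_{1,i}=\pi_i\nu_1$.\\
{\bf Predict:} $\widehat x_t=\sum_iw_{t,i}x_t^{(i)}$, where $w_{t,i}=u_{t,i}/\sum_ju_{t,j}$.\\
{\bf Recursion:} for each $i$, put $n=n_{t,i}$ and $\widetilde u_{t,i}=u_{t,i}\sqrt{1+\lambda(r_{t,i}-1)}$, then
\[
(n_{t+1,i},u_{t+1,i})=\begin{cases}(n,\ \widetilde u_{t,i})&\text{if }\widetilde u_{t,i}\ge\pi_i\nu_n/e,\\ (n+1,\ \pi_i\nu_{n+1})&\text{otherwise.}\end{cases}
\]
\end{algorithm}

The restarts make the weights decay only polynomially in the number of epochs, while each completed epoch earns a fixed negative regret. The square root makes every large ratio consume part of a finite budget shared by all experts. The next proposition quantifies both effects.

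\begin{proposition}\label{prop:path}
Under {\bf (H)}, RTA satisfies on every sequence, for all $t$, $T$ and $i$,
\begin{align}
&w_{t,i}\ge u_{t,i}\ge\exp(-\Lambda_{i,n_{t,i}}),\label{eq:floor}\\
&\sum_{t=1}^T\psi_\lambda(r_{t,i})\le\frac2\lambda\big(\Lambda_{i,n_{T,i}}-n_{T,i}\big),\label{eq:path}\\
&\sum_{t\ge1}\sum_iu_{t,i}\,r_{t,i}\1\{r_{t,i}\ge4\}\le8/\lambda^2.\label{eq:budget}
\end{align}
\end{proposition}
\begin{proof}
The factor $g_{t,i}=\sqrt{1+\lambda(r_{t,i}-1)}$ satisfies $g_{t,i}=1+\frac\lambda2(r_{t,i}-1)-\frac12(g_{t,i}-1)^2$. By \eqref{eq:mix},
\[
\sum_i\widetilde u_{t,i}\le\sum_iu_{t,i}-d_t,\qquad d_t=\frac12\sum_iu_{t,i}(g_{t,i}-1)^2 .
\]
Let $\Phi_t=\sum_i(u_{t,i}+\pi_i\sum_{n>n_{t,i}}\nu_n)$. A restart discards $\widetilde u_{t,i}$ and takes the new weight from the inner sum. Therefore $\Phi_1=1$ and $0\le\Phi_{t+1}\le\Phi_t-d_t$. It follows that $\sum_i\widetilde u_{t,i}\le\sum_iu_{t,i}\le1$ and $\sum_td_t\le1$. With the restart rule, this gives \eqref{eq:floor}.

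Let $n=n_{T,i}$. The sum of $\log g_{t,i}=\frac\lambda2\psi_\lambda(r_{t,i})$ over each of the first $n-1$ epochs is below $-1$. Over epoch $n$, up to time $T$, it equals $\log(\widetilde u_{T,i}/(\pi_i\nu_n))\le\Lambda_{i,n}-1$. This proves \eqref{eq:path}.

Finally, concavity of the square root gives $g_{t,i}-1\ge\lambda(\sqrt{r_{t,i}}-1)\ge\lambda\sqrt{r_{t,i}}/2$ when $r_{t,i}\ge4$. Hence \eqref{eq:budget} follows from $\sum_td_t\le1$.
\end{proof}

\begin{theorem}\label{th:upper}
Assume {\bf (H)}. Let $b\ge2$ be an integer, $\lambda\le1/(2b)$, $0<\delta<1$ and $a_i=\log(1/\pi_i)$. With probability at least $1-\delta$, RTA satisfies, for all $T\ge1$ and all $i$,
\[
S_{T,i}\le\frac{a_i^2/2+a_ih}{1-e^{1-b}}+C\,\frac{1+a_i}\lambda+C(a_i+h)\Big(b+\log\big(1+\lambda(a_i+h)\big)\Big).
\]
\end{theorem}

The leading term has a simple reading for the uniform prior. By \eqref{eq:floor}, the log-ratios are at most about $a$. By \eqref{eq:budget}, only about $Ke^{-k}$ experts are ever exposed to a log-ratio above $k$. Lemma \ref{lem:rare} restricts the union bound at level $k$ to these experts, at a cost of about $a-k+h$. Summing over $k\le a$ gives $a^2/2+ah$.

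\section{RTA is minimax for probabilistic forecasting}\label{sec:minimax}

\subsection{The minimax stochastic regret}

\begin{theorem}\label{th:main}
For all $K\ge2$ and $0<\delta\le1/2$,
\begin{align*}
\Big|V(K,\delta)-\tfrac12\log^2K-\log K\log(1/\delta)\Big|&\le C\log(K/\delta)\log(2+\log K),\\
\Big|\overline V(K)-\tfrac12\log^2K\Big|&\le C\log K\log(2+\log K).
\end{align*}
Moreover, $c\log K\log(K/\delta)\le V(K,\delta)\le C\log K\log(K/\delta)$.

The upper bounds are attained by RTA, for every loss satisfying {\bf (H)}. The lower bounds hold for binary time series with their natural filtration. The lower bound on $\overline V(K)$ holds for independent binary observations, and also for iid observations in $\{0,1\}^K$ at a horizon $T\le\log^2K$.
\end{theorem}

In the lower bound, each expert warns of its own rare event, and about half of the warnings are justified. Among so many justified warnings, one will typically wait about $\log K$ mean waiting times without its event occurring. The data do not distinguish it from the false warnings, so after $s$ mean waiting times the best forecaster discounts it by about $e^{-s}$. Its author thus gains $\int_0^{\log K}s\,ds$ in conditional risk, and nothing in realized loss.

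\subsection{One algorithm for deterministic and stochastic environments}

Let $b=2+\lceil\log(1+\log K)\rceil$. Run two algorithms on the $K$ experts with the uniform prior: RTA with $\lambda=1/(2b)$, and EWA, whose weights are proportional to $\exp(-\sum_{s<t}\ell_s(x_s^{(i)}))$ and uniform if these all vanish. Aggregate their two predictions by RTA with the uniform prior and $\lambda=1/4$. We call the result RTA-EWA. It depends on neither $\delta$ nor $T$.

\begin{theorem}\label{th:both}
Under {\bf (H)}, RTA-EWA has deterministic regret at most $\log K+12$. For every $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:free}
\sup_{T\ge1}\Reg_T\le\tfrac12a^2+ah+C(a+h)\log(2+a+h).
\end{equation}
Conversely, suppose that an algorithm has deterministic regret at most $A$ for the logarithmic score. Let $\delta<1/2$ and $s=\log(1/(2\delta))$. Then, for some iid binary environment and some $T$, it has $\Reg_T\ge s\log(s/(eA))$ with probability at least $\delta$.
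\end{theorem}

By Theorem \ref{th:main}, the bound \eqref{eq:free} has the minimax leading constants when $K\to\infty$ and $\log(2+h)=o(\log K)$. Together with the converse, Theorem \ref{th:main} also shows that it has the optimal order, for all $K$ and $\delta\le1/2$, among algorithms of deterministic regret $O(\log K)$. The term $h\log h$ is the sequential counterpart of the cost of confidence-independent estimation found by \citet{M25}.

\begin{example}[GARCH forecasters on an arbitrary time series]
Consider the forecasters $\mathcal N(0,v_t(x))$, where
\[
v_t(x)=x_0+\sum_{j=1}^qx_jy_{t-j}^2+\sum_{j=1}^px_{q+j}v_{t-j}(x),\qquad x\in[1/B,B]^{p+q+1},
\]
and $y_t=v_t=0$ for $t\le0$. Each $v_t$ is a polynomial in $x$ of degree at most $t$ with non-negative coefficients. Round $x$ upwards to a point $x'$ of a geometric grid of ratio $e^{1/T^2}$. Then $v_t(x)\le v_t(x')\le e^{1/T}v_t(x)$ for $t\le T$, so each loss increases by at most $1/(2T)$, whatever $y_t$ is. Thus \eqref{eq:free}, increased by $1/2$, holds up to time $T$ against the whole family, with $K=(\lceil2T^2\log B\rceil+1)^{p+q+1}$. No clipping or moment condition is needed. The grid is practical only for small orders.
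\end{example}

\section{When stochastic and deterministic regrets differ}\label{sec:when}

\subsection{Proper scoring rules}

Consider a proper scoring rule on $\{0,1\}$. Let $\sigma_y(p)$ be the loss when the outcome $y$ occurs after receiving probability $p$. Properness implies that $\sigma_y$ is non-increasing. We assume that $\sigma_y$ is finite on $(0,1]$ and that $e^{-\sigma_y}$ is concave, so that EWA has deterministic regret at most $\log K$. Define
\[
\omega(s)=\max_{y}\sup_{0<p\le1}\big(\sigma_y(e^{-s}p)-\sigma_y(p)\big),\qquad s\ge0 .
\]
This function is non-decreasing and subadditive, and concavity gives $\omega(s)\le s$. Let $\overline V_\sigma(K)$ be the analogue of $\overline V(K)$ for this rule.

\begin{theorem}\label{th:scores}
For all $K\ge2$,
\[
\big(c\,\omega(\log K)-C\big)\log K\le\overline V_\sigma(K)\le C\big(1+\omega(\log K)\big)\log K .
\]
In particular, $\overline V_\sigma(K)=O(\log K)$ if and only if $\sigma_0$ and $\sigma_1$ are bounded on $(0,1]$.
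\end{theorem}

\subsection{Light-tailed gradients}\label{sec:light}

We now drop {\bf (H)} and consider differentiable losses. Put $Y_{t,i}=\nabla\ell_t(\widehat x_t)^T(\widehat x_t-x_t^{(i)})$ and assume that, for some $\alpha,G>0$,
\begin{equation}\label{eq:light}
L_t(\widehat x_t)-L_t(x_t^{(i)})\le\E_{t-1}[Y_{t,i}]-\frac\alpha2\E_{t-1}[Y_{t,i}^2],\qquad \E_{t-1}[|Y_{t,i}|^3]\le G\,\E_{t-1}[Y_{t,i}^2]<\infty .
\end{equation}
Both follow from conditions (H1)--(H3) of \citet{W21}, with $G=\sqrt2G_{\psi_2}D$ in the notation used there. In this regime, a clipped version of the Bernstein weights of \citet{W17} suffices. Unlike the scale-free algorithm of \citet{W21}, it uses the values of $\alpha$ and $G$.

\begin{proposition}
Let $\phi(z)=\bar z-\bar z^2$, where $\bar z$ is the projection of $z$ on $[-1,1]$. Use weights $w_{t,i}\propto\exp(\sum_{s<t}\phi(\eta Y_{s,i}))$ with $\eta=c\min(\alpha,1/G)$. Under \eqref{eq:light}, with probability at least $1-\delta$,
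\[
\sup_{T\ge1}\Reg_T\le C(G+1/\alpha)\log(K/\delta).
\]
In a deterministic environment, the regret is therefore $O((G+1/\alpha)\log K)$.
\end{proposition}
\begin{proof}
A Taylor expansion on $[-1,1]$ and the boundedness of $\phi$ give, for all $z$,
\[
e^{\phi(z)}\le1+z-z^2/2+C|z|^3,\qquad e^{-\phi(z)}\le1-z+Cz^2 .
\]
For $c$ small enough, the first inequality yields $\E_{t-1}[e^{\phi(\eta Y_{t,i})}]\le1+\eta\E_{t-1}[Y_{t,i}]$. Since $\sum_iw_{t,i}Y_{t,i}=0$, the sum of the unnormalized weights is a supermartingale. With probability at least $1-\delta/2$, we thus have $\sum_{t\le T}\phi(\eta Y_{t,i})\le\log(2K/\delta)$ for all $T$ and $i$. By the second inequality, Ville's inequality applies to $Z_t=\eta(L_t(\widehat x_t)-L_t(x_t^{(i)}))-\phi(\eta Y_{t,i})$. A union bound gives $\eta\,\Reg_T\le2\log(2K/\delta)$ for all $T$.
\end{proof}

\subsection{Large classes of forecasters}

Theorem \ref{th:main} might suggest that the stochastic regret of a class is always at most the square of its deterministic regret. This fails even for bounded likelihood ratios and for forecasters $f(\cdot\mid z_t)$ that depend only on an observed, $\F_{t-1}$-measurable context $z_t$.

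\begin{theorem}\label{th:class}
For every $T\ge1$, there is a finite class of conditional distributions on a finite outcome set, with $f(y\mid z)\le3f'(y\mid z)$ for all $f,f',y,z$, such that under the logarithmic score:
\begin{enumerate}
\item some algorithm has deterministic regret at most $2$ on all sequences of $T$ contexts and outcomes;
\item every algorithm has $\E[\Reg_T]\ge T/10$ in some environment.
\end{enumerate}
\end{theorem}

The outcomes in this example carry information about the expert that predicts them, as in the separation of online learning from uniform convergence by \citet{H23}. Here this information is split into shares along a tree.

\section{Conclusion and future works}

For the logarithmic score, competing with $K$ experts costs $\log K$ in realized losses and $(\frac12+o(1))\log^2K$ in conditional risks, and one algorithm achieves both. We have not determined the second-order term in Theorem \ref{th:main}, nor whether a gap remains when the comparators form a convex body. By Theorem \ref{th:class}, the deterministic minimax regret of a class does not determine whether its stochastic regret is sublinear. It would be interesting to find a complexity measure that does.

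\appendix
\section{Proofs of the main results}\label{app}

\subsection{Proof of Theorem \ref{th:upper}}

Set $\gamma=1/(2b)$, $\eta=b-1$ and $\rho=1-e^{1-b}\ge1/2$. Note that $\eta/\rho=\eta+\eta/(e^\eta-1)\le b$. We treat separately the two terms of
\[
\log r=\log(r\wedge e^b)+(\log r-b)_+ .
\]

\emph{Moderate ratios.} Apply Lemma \ref{lem:small} to each expert with $\varepsilon=\pi_i\delta/2$. With probability at least $1-\delta/2$, for all $T$ and $i$,
\begin{equation}\label{eq:mod}
\sum_{t=1}^T\E_{t-1}[\log(r_{t,i}\wedge e^b)]\le\sum_{t=1}^T\psi_\gamma(r_{t,i}\wedge e^b)+2b(a_i+h+1).
\end{equation}

\emph{Large ratios.} For integers $n\ge1$ and $k\ge b$, let
\[
X_t^{i,n,k}=\min\{1,(\log r_{t,i}-k)_+\}\,\1\{n_{t,i}\le n\}.
\]
By \eqref{eq:mix} and \eqref{eq:floor}, this variable vanishes when $k\ge\Lambda_{i,n}$. Summing a geometric series and using $e^b\ge4$, we get
\[
\sum_{k\ge b}e^kX_t^{i,n,k}\le2r_{t,i}\1\{r_{t,i}\ge4,\ n_{t,i}\le n\}.
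\]
On $\{n_{t,i}\le n\}$ we have $u_{t,i}\ge e^{-\Lambda_{i,n}}$. Hence \eqref{eq:budget} gives, for every $n$,
\begin{equation}\label{eq:count}
\sum_i\sum_{k\ge b}e^{k-\Lambda_{i,n}}\,\E\Big[\sum_{t\ge1}X_t^{i,n,k}\Big]\le16/\lambda^2 .
\end{equation}
Put $D_n=1+\log(32/(\lambda^2\nu_n\delta))$. For each triple $(i,n,k)$ with $b\le k<\Lambda_{i,n}$, apply Lemma \ref{lem:rare} with $1+x=\Lambda_{i,n}-k+D_n$. By \eqref{eq:count}, the failure probabilities sum to at most $\sum_n\nu_n\delta/2=\delta/2$.

Outside these failures, fix $T$ and $i$, and take $n=n_{T,i}$ and $\Lambda=\Lambda_{i,n}$. This random choice is allowed because the inequalities hold for all $n$ simultaneously. The indicators in $X_t^{i,n,k}$ are predictable for each fixed $n$, and at $n=n_{T,i}$ they equal one for all $t\le T$. Summing over $k$ gives
\begin{equation}\label{eq:large}
\sum_{t=1}^T\E_{t-1}[(\log r_{t,i}-b)_+]\le b\sum_{t=1}^T(\log r_{t,i}-b)_++\frac1\rho\sum_{b\le k<\Lambda}(\Lambda-k+D_n).
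\end{equation}

\emph{Combination.} For $z\ge b$ we have $\gamma e^z\ge1$, so the derivative of $z\mapsto\psi_\gamma(e^z)$ is $e^z/(1-\gamma+\gamma e^z)\ge b$. Consequently
\[
\psi_\gamma(r\wedge e^b)+b(\log r-b)_+\le\psi_\gamma(r)\le\psi_\lambda(r).
\]
Adding \eqref{eq:mod} and \eqref{eq:large} and using \eqref{eq:path}, we obtain
\begin{equation}\label{eq:key}
S_{T,i}\le\frac2\lambda(\Lambda-n)+2b(a_i+h+1)+\frac1\rho\sum_{b\le k<\Lambda}(\Lambda-k+D_n).
\end{equation}

It remains to remove $n$. The last sum is at most $\Lambda^2/2+\Lambda D_n$. With $z=1+\log(n(n+1))\le2+2\log n$, we have
\[
\Lambda=a_i+z,\qquad D_n=h+z+\log(32/\lambda^2).
\]
Since $b\le1/\lambda$ and $\log(32/\lambda^2)\le C/\lambda$, the right side of \eqref{eq:key} is at most
\[
\frac{a_i^2/2+a_ih}\rho+C\frac{1+a_i}\lambda+Cb(a_i+h)+\frac{Cz^2-n}\lambda+\Big(C(a_i+h)\log n-\frac n\lambda\Big).
\]
The sequence $Cz^2-n$ is bounded above. For the last term, use $M\log n-n/\lambda\le M\log(1+\lambda M)$, valid for all $M\ge0$. \qed

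\subsection{Proof of Theorem \ref{th:main}: upper bounds}\label{app:up}

Take the uniform prior and $b=2+\lceil\log(1+a)\rceil$. Then $(1-e^{1-b})^{-1}\le1+1/(1+a)$, so the first term in Theorem \ref{th:upper} is at most $a^2/2+ah+a+h$.

For $V(K,\delta)$, choose $1/\lambda=2b+h/a$. Then $(1+a)/\lambda\le C(ab+h)$ and $\lambda(a+h)\le2a$, which gives the stated bound.

For $\overline V(K)$, choose $\lambda=1/(2b)$. Theorem \ref{th:upper} shows that this single algorithm satisfies \eqref{eq:free} for every $\delta\in(0,1)$. Integrating over $\delta$ gives $\E[\sup_T\Reg_T]\le a^2/2+Ca\log(2+a)$. \qed

\subsection{Proof of Theorem \ref{th:main}: lower bounds}\label{app:low}

Fix an algorithm. We identify a binary forecast with the probability it gives to $1$, and write $\mathrm{kl}$ for the Bernoulli divergence. We have $\mathrm{kl}(p,q)\ge p\log(p/q)-p+q$. By Jensen's inequality, for $0<s<m$,
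\begin{equation}\label{eq:kl}
\sum_{l=1}^m\mathrm{kl}(s/m,q_l)\ge s\log(s/Q)-s+Q,\qquad Q=\sum_{l=1}^mq_l .
\end{equation}
The right side is non-negative for all $Q\ge0$, and infinite for $Q=0$. Until the last step of the proof, $K$ exceeds a large universal constant.

\emph{First phase.} Let $p=1/a$ and $m=\lfloor a(a-\log a-2)\rfloor$. Then
\begin{equation}\label{eq:surv}
(1-p)^m\ge e^{-m(p+p^2)}\ge e^{-mp-1}\ge ea/K .
\end{equation}
Draw independent fair bits $\theta_1,\dots,\theta_K$, which are hidden from the algorithm and included in $\F_0$. Time is divided into $K$ blocks of length $m$. Given $\theta$, the outcomes are independent, and they are Bernoulli$(p\theta_j)$ in block $j$.

Let $\beta_t=\P(y_t=1\mid y_1,\dots,y_{t-1})$ be the Bayes forecast. It equals $p$ once a $1$ has occurred in the current block. After $l$ initial zeros in the block, it equals
\[
\beta^{(l)}=p\,\frac{(1-p)^l}{1+(1-p)^l}\in[1/K,\ pe^{-pl}],\qquad0\le l<m,
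\]
where the lower bound follows from \eqref{eq:surv}. Expert $j$ forecasts $p$ in block $j$ and $\beta_t$ in all other blocks. Then $S_{Km,j}=\Gamma_j-\Delta$, where
\[
\Gamma_j=\sum_{t\in\text{block }j}\big(L_t(\beta_t)-L_t(p)\big),\qquad\Delta=\sum_{t=1}^{Km}\big(L_t(\beta_t)-L_t(\widehat x_t)\big).
\]

Call $j$ \emph{undetected} if $\theta_j=1$ and block $j$ contains only zeros. By independence and \eqref{eq:surv}, the probability that no index is undetected is at most $e^{-ea/2}\le1/K$. For an undetected $j$,
\begin{equation}\label{eq:gain}
\Gamma_j=\sum_{l=0}^{m-1}\mathrm{kl}(p,\beta^{(l)})\ge\sum_{l=0}^{m-1}(p^2l-p)\ge\frac{a^2}2-Ca\log a .
\end{equation}
For every $j$ we have $\Gamma_j\ge m\log(1-p)\ge-2a$. Moreover $\E[\Delta]\le0$, because $\beta_t$ minimizes the expected loss given the observed past. Therefore
\[
\E[\Reg_{Km}]\ge a^2/2-Ca\log a .
\]
By averaging, the same bound holds for some fixed $\theta$. For that $\theta$ the observations are independent, and $L_t$ is the conditional risk in their natural filtration.

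For the iid statement, run the $K$ blocks simultaneously as the coordinates of $y_t\in\{0,1\}^K$, $t\le m\le a^2$. The Bayes forecast is a product distribution, and expert $j$ replaces its $j$-th factor by Bernoulli$(p)$. The variables $\Gamma_j$ are unchanged and again $\E[\Delta]\le0$.

\emph{The algorithm rarely gains much over Bayes.} Return to the binary construction. Let $r_t$ be the ratio of the probabilities given to $y_t$ by $\widehat x_t$ and by $\beta_t$. Then $\Delta=\sum_t\E_{t-1}[\log r_t]$ and $0\le r_t\le e^a$. With $\gamma=1/(2a)$, the product
\[
\prod_t(1+\gamma(r_t-1))=\exp\Big(\gamma\sum_t\psi_\gamma(r_t)\Big)
\]
is a martingale of mean one in the filtration of the observations alone. Apply Markov's inequality to it, and Lemma \ref{lem:small} with $b=a$ in the filtration containing $\theta$, each with failure probability $1/20$. This gives
\begin{equation}\label{eq:delta}
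\P(\Delta>4a\log20)\le1/10 .
\end{equation}
If $h\le1$, then \eqref{eq:gain} and \eqref{eq:delta} give the required regret with probability at least $3/4>\delta$. Assume from now on that $s=h-1>0$.

\emph{Second phase.} Let $Z$ be the set of blocks containing only zeros. It includes every $j$ with $\theta_j=0$, so $\P(|Z|<K/4)\le4/K$ by Chebyshev's inequality. Include in $\F_0$ an independent uniform ordering of $\{1,\dots,K\}$, also hidden from the algorithm. Let $J$ be the first undetected index in this ordering. If there is none, let $J$ be the first index of $Z$, or $J=1$ if $Z$ is empty. Given the observations of the first phase, the bits $(\theta_j)_{j\in Z}$ are iid. Hence $J$ is conditionally uniform on $Z$ whenever $Z\neq\emptyset$.

Choose $m'>s$ such that $(1-s/m')^{m'}\ge e^{-s}/2$, and append $K$ new blocks of length $m'$. The outcomes are independent Bernoulli$(s/m')$ in the $J$-th new block, and zero in the others. Expert $j$ forecasts $s/m'$ in the $j$-th new block and $0$ in the others.

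Let $Q_j$ be the sum of the algorithm's forecasts over the $j$-th new block when all the new outcomes are zero, and let $Q=\sum_jQ_j$. These numbers are functions of the observations of the first phase. At most $K/80$ indices satisfy $Q_j>80Q/K$, so
\[
\P(Q_J>80Q/K)\le1/20+4/K .
\]
Thus, with probability at least $17/20-5/K\ge3/4$, the index $J$ is undetected, $\Delta\le4a\log20$ and $Q_J\le80Q/K$. Given this event, all the new outcomes are zero with probability at least $e^{-s}/2$. Both happen with probability at least $3e\delta/8>\delta$.

Expert $J$ forecasts the true conditional distribution throughout the second phase. On the event just described, \eqref{eq:kl} and $\mathrm{kl}(0,q)\ge q$ show that this phase adds to the regret against $J$ at least
\begin{equation}\label{eq:second}
(Q-Q_J)+s\log\frac s{Q_J}-s+Q_J\ge s\log\frac K{80}+\Big(s\log\frac sQ-s+Q\Big)\ge s\log\frac K{80}.
\end{equation}
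With \eqref{eq:gain}, the total regret is at least $a^2/2+ah-C(a\log a+h)$, with probability larger than $\delta$. By averaging, this remains true for some fixed $\theta$ and ordering, that is, for a binary time series with its natural filtration.

\emph{All values of $K$.} Use the second phase alone, with any $s\in(0,h)$ and with $J$ minimizing $Q_j$. Then $Q_J\le Q/K$, and the computation \eqref{eq:second} gives a regret of at least $s\log K$. It occurs with probability at least $(1-s/m')^{m'}$, which exceeds $\delta$ for large $m'$. Hence $V(K,\delta)\ge ah$ for all $K\ge2$. Also $\overline V(K)\ge0$, as one sees by letting an expert be the truth. Since $h\ge\log2$, these two facts cover bounded $K$ in all the statements, after adjusting $c$ and $C$. \qed

\subsection{Proof of Theorem \ref{th:both}}

By \eqref{eq:path} and $\log\le\psi_{1/4}$, the two-expert RTA has deterministic regret at most
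\[
8\max_{n\ge1}\big(1+\log(2n(n+1))-n\big)=8(\log12-1)<12 .
\]
Under {\bf (H)}, EWA has deterministic regret at most $\log K$ \citep[Section 3.3]{CL06}. This proves the first claim.

By Appendix \ref{app:up}, the $K$-expert RTA satisfies \eqref{eq:free} with probability at least $1-\delta/2$, after enlarging $C$. By Theorem \ref{th:upper} with $b=2$, the stochastic regret of the two-expert RTA against it is at most $C(1+h)\log(2+h)$ for all $T$, with probability at least $1-\delta/2$. Adding the two bounds proves \eqref{eq:free}.

For the converse, choose $T>s$ with $(1-s/T)^T\ge e^{-s}/2=\delta$. Let one expert forecast $s/T$ and the others $0$. On the all-zero sequence, the forecasts $q_t$ of the algorithm satisfy $Q=\sum_tq_t\le-\sum_t\log(1-q_t)\le A$. For iid Bernoulli$(s/T)$ outcomes this sequence has probability at least $\delta$, and on it \eqref{eq:kl} gives $\Reg_T\ge s\log(s/A)-s$. \qed

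\subsection{Proof of Theorem \ref{th:scores}}

\emph{Upper bound.} Run RTA with the uniform prior and $\lambda=1/4$, and take $b=2$. The aggregate gives each outcome at least $w_{t,i}$ times the probability given by expert $i$. By \eqref{eq:floor}, $\log r_{t,i}\le\omega(\Lambda_{i,n_{t,i}})$. Thus only the levels $k<\omega(\Lambda)$ are needed in \eqref{eq:large}, and \eqref{eq:key} becomes
\[
S_{T,i}\le8(\Lambda-n)+4(a+h+1)+2\omega(\Lambda)(\Lambda+D_n).
\]
Recall that $\Lambda=a+z$, where $z=1+\log(n(n+1))$. If $z\le a$, then $\omega(\Lambda)\le2\omega(a)$ and the right side is at most $C(1+\omega(a))(a+h)$. If $z>a$, then $\omega(\Lambda)\le2z$ and the right side is at most $Cz(z+h)-8n\le C(1+h^2)$. Integrate over $\delta$.

\emph{Lower bound.} Since $\overline V_\sigma\ge0$ and $\omega(a)\le a$, we may assume that $K$ is large. After exchanging the two outcomes if necessary, there is $p\le1/2$ such that
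\[
\sigma_1(e^{-a/8}p)-\sigma_1(p)\ge\omega(a/8)-1\ge\omega(a)/8-1 .
\]
Indeed, halving a nearly maximizing $p$ reduces the left side by at most $\log2$.

Use the first phase of Appendix \ref{app:low} with this $p$ and $m=\lceil a/(4p)\rceil$. Then $(1-p)^m\ge e^{-2pm}\ge1/(e\sqrt K)$, so an undetected index exists with probability at least $1/2$. Since $\beta_t\le p$,
\[
\sigma_1(\beta_t)\ge\sigma_1(p),\qquad\sigma_0(1-\beta_t)-\sigma_0(1-p)\ge\log(1-p)\ge-2p .
\]
Hence $\Gamma_j\ge-2pm\ge-a$ for every $j$. If $j$ is undetected, at least $a/(16p)$ steps of its block have $\beta_t\le pe^{-a/8}$, and at each of them the outcome $1$ has conditional probability $p$. In that case
\[
\Gamma_j\ge\frac a{16}\Big(\frac{\omega(a)}8-1\Big)_+-a .
\]
Properness gives $\E[\Delta]\le0$, so $\E[\Reg_{Km}]\ge a\,\omega(a)/256-2a$. The last assertion of the theorem follows from $\sup_s\omega(s)=\max_y(\sigma_y(0+)-\sigma_y(1))$. \qed

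\subsection{Proof of Theorem \ref{th:class}}

\emph{The class.} Let $N=8T^3$ and let $\mathcal V$ be the set of binary words of length less than $T$. A \emph{key} is a map $\kappa:\mathcal V\to\{1,\dots,N\}$. Its \emph{share} $s_\kappa(v)$ at $v\in\mathcal V$ is its restriction to the words that do not begin with $v1$. The outcomes are the partial maps from $\mathcal V$ to $\{1,\dots,N\}$, together with a symbol $\bot$. A context is a pair $(v,\mu)$, where $v\in\mathcal V$ and $\mu$ is a distribution on outcomes with $\mu(y)\le1/N$ for all $y\ne\bot$.

The experts are indexed by a key $\kappa$ and a word $\epsilon\in\{0,1\}^T$. This expert is \emph{active} at $v$ if $v0$ is a prefix of $\epsilon$. In context $(v,\mu)$ it forecasts $\mu$ if it is inactive, and otherwise
\[
(1-\mu(s))\,\mu+\mu(s)\,\delta_s,\qquad s=s_\kappa(v).
\]
Every forecast lies between $\frac78\mu$ and $2\mu$, which gives the ratio bound.

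\emph{Deterministic regret.} In context $(v_t,\mu_t)$, form a list $\mathcal L_t$ of outcomes. It contains the past outcomes other than $\bot$. For each pair of past outcomes that extend to exactly one common key $\kappa$, it also contains $s_\kappa(v_t)$. Then $|\mathcal L_t|\le T^2$, so $\mu_t(\mathcal L_t)\le1/(8T)$. Forecast
\[
\widehat p_t(y)=\big(1-\mu_t(\mathcal L_t)+\1\{y\in\mathcal L_t\}\big)\mu_t(y).
\]
Fix an expert $(\kappa,\epsilon)$, and call $t$ a \emph{hit} if the expert is active and $y_t=s_\kappa(v_t)$. The probability it gives to $y_t$ is at most $\widehat p_t(y_t)/(1-1/(8T))$, with an additional factor $2$ at hits with $y_t\notin\mathcal L_t$.

If the expert is active at two distinct words $v,v'$, then no word begins with both $v1$ and $v'1$. The two shares therefore determine $\kappa$. A repeated hit at the same word is a past outcome. So at most two hits have $y_t\notin\mathcal L_t$, and the regret is at most $2\log2-T\log(1-1/(8T))<2$.

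\emph{Stochastic regret.} Draw $\kappa$ uniformly and include it in $\F_0$. At each step draw a fresh fair bit $\epsilon_t$. With $v_t=\epsilon_1\cdots\epsilon_{t-1}$, set $y_t=s_\kappa(v_t)$ if $\epsilon_t=1$, and $y_t=\bot$ otherwise. Let $\mu_t$ be the distribution of $y_t$ given $y_1,\dots,y_{t-1}$ alone.

The share $s_\kappa(v_t)$ contains $\kappa(v_t)$. A share observed at an earlier time $l$ does not contain it, because $v_t$ then begins with $v_l1$. Thus $\kappa(v_t)$ is uniform given the past outcomes, and $(v_t,\mu_t)$ is an admissible context determined by these outcomes.

No algorithm has a smaller expected loss than the Bayes forecast $\mu_t$. On the other hand, consider the expert indexed by $\kappa$ and by the realized word $\epsilon_1\cdots\epsilon_T$. It forecasts $\mu_t$ when $\epsilon_t=1$. When $\epsilon_t=0$, its conditional risk is smaller than that of $\mu_t$ by at least
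\[
\tfrac12\log(2-1/N)+\tfrac12\log(1-1/N)\ge\tfrac12\log\tfrac{105}{64}>\tfrac15 .
\]
There are $T/2$ such steps on average, so $\E[\Reg_T]\ge T/10$. By averaging, this holds for some fixed key. \qed

\end{document}
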